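\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newcommand{\R}{{\mathbf R}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\fk}{{\mathfrak k}}
\newcommand{\fz}{{\mathfrak z}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Order of convergence to the small-time shape\\ of a reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a controllable autonomous linear system with a symmetric convex control
set, the shape of the reachable set at time $T$ is known to approach a limit
at the rate $O(T)$ as $T\to0$. We show that either the shape is constant or
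its distance to the limit is $cT^k+o(T^k)$, with an explicit integer $k$ not
exceeding the controllability index. We prove that $c>0$ if the control set
is a polytope, and also for an arbitrary control set if all Brunovsky indices
are at least two or the system is generic with fewer inputs than states. With
one input, $k\ge2$. For a generic system with at least two inputs and fewer
inputs than states, $k=1$.
\end{abstract}

\begin{keywords}
Linear control system, reachable set, Banach--Mazur distance, rate of convergence.
\end{keywords}

\begin{AMS}
93B03, 52A21, 46B04
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SMALL-TIME SHAPE OF A REACHABLE SET}{ORDER OF CONVERGENCE}

\section{Problem statement}
Let $U\subset\R^m$ be a convex body symmetric about the origin, and let the system
\begin{equation}\label{syst}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in U,
\end{equation}
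be controllable. We take $\rk B=m$, which can always be arranged by replacing
$U$ with $BU$. Denote by $\cD(T)$ the set of states reachable from the origin
at time $T$, and by $\Sh\cD(T)$ its shape, that is, its class modulo
invertible linear maps. Goncharova and Ovseevich \cite{GO} proved that these
shapes tend to a limit $\Sh_0$ as $T\to0$, and that the Banach--Mazur distance
$$\rho(T)=\rho(\Sh\cD(T),\Sh_0)$$
is $O(T)$. We ask for the true order of $\rho(T)$. A feedback generally moves
the rescaled reachable set by an amount of order $T$, so one might expect
$O(T)$ to be the final answer. However, for the oscillator
$\ddot y+a\dot y+by=u$, $|u|\le1$, we will find
\begin{equation}\label{oscillator}
\rho(T)=\frac{3-2\sqrt2}{16}\,\Bigl|\,b-\frac29a^2\Bigr|\,T^2+o(T^2).
\end{equation}
The first-order effect of friction is absorbed by a linear map, and for
$9b=2a^2$ the shape does not change at all.

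In this paper we attach to each autonomous system an exponent $k$, computed by
linear algebra, and prove that $\rho(T)=cT^k+o(T^k)$. Under any of the three
hypotheses of Theorem~\ref{main} we show that $c>0$, and we find all systems
of constant shape. An example with a fractional rate shows that some
hypothesis is needed. The last section improves $O(T)$ to $O(T^2)$ for
non-autonomous single-input systems that satisfy a rank condition.

Limit shapes were introduced, for $T\to\infty$, in \cite{ovs}. The closest
earlier work is \cite{GO}, from which we borrow the filtration by order of
vanishing. The later small-time results \cite{GO2,GusOs} concern integral
constraints on control, and \cite{HH} studies the reachable sets of
integrators, which represent $\Sh_0$. We know of no earlier determination of
the order of $\rho(T)$ under geometric constraints. Reducing a system whose
spectrum is an arithmetic progression to a power moment problem is a known
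device of time-optimal control, see, e.g., \cite{KB}. Our systems of constant
shape rest on the same idea. The main work here is to prove that, under our
hypotheses, the first deviation from these systems is always visible in the shape.

\section{Shapes of reachable sets}
The support function of a symmetric convex body is a norm, so a shape may be
viewed as an isometry class of normed spaces. For bodies with support
functions $H_1$, $H_2$, the distance between shapes used in \cite{GO,ovs} equals
$$\rho(H_1,H_2)=\min_{g\in\GL_n}\ \osc_{\xi\ne0}\ \log\frac{H_1(g\xi)}{H_2(\xi)},
\qquad \osc=\sup-\inf.$$
We need its first variation. No smoothness of the norms is assumed.

\begin{lemma}\label{slice}
Let $H_\eps$, $H$ be norms on a finite-dimensional space, with
$H_\eps/H=1+O(\eps)$ uniformly. Every sequence $\eps\to+0$ has a subsequence
along which there are linear maps $g_\eps=I+\eps L+o(\eps)$, with $L$ fixed,
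such that $H\le H_\eps\circ g_\eps\le e^{\rho(H_\eps,H)}H$.
\end{lemma}

\begin{proof}
Take any $g_\eps$ satisfying the two inequalities. Then
$H\circ g_\eps=(1+O(\eps))H$, so $g_\eps$ approaches the compact Lie group $G$
of isometries of $H$. Measure operators by the Hilbert--Schmidt norm of a
$G$-invariant scalar product. After multiplying $g_\eps$ on the right by an
element of $G$, we may assume that $I$ is a point of $G$ nearest to $g_\eps$.
Then $r_\eps=|g_\eps-I|\to0$, and $g_\eps-I$ is orthogonal to the Lie algebra of $G$.

It suffices to show that $r_\eps=O(\eps)$. Otherwise, along a subsequence,
$\eps=o(r_\eps)$ and $(g_\eps-I)/r_\eps\to L_0\ne0$. Then
$H(p+r_\eps L_0p)=H(p)+o(r_\eps)$ for every $p$. Hence
$s\mapsto H(e^{sL_0}p)$ has zero right derivative everywhere and is constant.
Thus $L_0$ belongs to the Lie algebra of $G$ and is orthogonal to it, a
contradiction.
\end{proof}

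Let $E_0$ be a finite-dimensional subspace of a normed space $Y$, and let
$\nu(p;y)$ be the right derivative of $\|p+sy\|$ at $s=0$. For a linear map
$\Delta:E_0\to Y$ put
\begin{equation}\label{kappa}
\omega(\Delta)=\osc_{p\in E_0,\ \|p\|=1}\nu(p;\Delta p),\qquad
\kappa(\Delta)=\inf_{L\in{\rm End}\,E_0}\omega(\Delta+L).
\end{equation}
The next lemma is a variant of Lumer's formula for the numerical range \cite{Lumer}.

\begin{lemma}\label{variation}
Let $J_\eps=I+\eps\Delta+o(\eps)$ be linear maps $E_0\to Y$. The distance
between the norms $\|J_\eps p\|$ and $\|p\|$ on $E_0$ is
$\kappa(\Delta)\eps+o(\eps)$ as $\eps\to+0$. If $\kappa(\Delta)=0$, there is
$L\in{\rm End}\,E_0$ such that $\nu(p;(\Delta+L)p)=0$ for all $p\in E_0$.
\end{lemma}

\begin{proof}
Put $M=\Delta+L$. On the unit sphere of $E_0$ the continuous functions
$(\|p+\eps Mp\|-1)/\eps$ decrease to $\nu(p;Mp)$ as $\eps\downarrow0$. Their
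infima converge to the infimum of the limit. So do their suprema to its
supremum, because nested nonempty compact sets have a common point. Therefore,
if $g_\eps=I+\eps L+o(\eps)$, then
$$\osc_{\|p\|=1}\log\|J_\eps g_\eps p\|=\eps\,\omega(\Delta+L)+o(\eps).$$
Taking $g_\eps=I+\eps L$ with arbitrary $L$, we see that the upper limit of
the distance divided by $\eps$ is at most $\kappa(\Delta)$. By
Lemma~\ref{slice}, the lower limit equals $\omega(\Delta+L)$ for some $L$. So
the limit is $\kappa(\Delta)$, and the infimum in \eqref{kappa} is attained.
If it is zero, then $\nu(p;(\Delta+L)p)=b\|p\|$ with a constant $b$, and we
replace $L$ by $L-bI$.
\end{proof}

\section{Main result: Autonomous case}
Let $h$ be the support function of $U$. That of $\cD(T)$ is
$\int_0^Th(B^*e^{tA^*}\xi)\,dt$. By controllability, the functions
$t\mapsto B^*e^{tA^*}\xi$ form an $n$-dimensional space $E$. The operator
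$D=d/dt$ acts on $E$ as $A^*$, and evaluation at $0$ acts as $B^*$. Thus to
give the pair $(A,B)$ up to a change of state coordinates is to give a
$D$-invariant space $E$. Let
$$Y=C([0,1];\R^m),\qquad \|f\|=\int_0^1h(f(t))\,dt.$$
Then $\Sh\cD(T)$ is the isometry class of the subspace
$\{f(T\,\cdot):f\in E\}$ of $Y$.

Let $W_j$ consist of the vectors $w$ such that $E$ contains a function
$t^jw+O(t^{j+1})$. Since $DE\subset E$, we obtain a flag
$$\R^m=W_0\supset W_1\supset\dots\supset W_{\mu-1}\ne W_\mu=0,$$
where $\mu$ is the controllability index. In particular,
$W_1=B^*A^*\ker B^*$ has dimension $\rk[B,AB]-m$, and $W_1\ne0$ exactly when
$m<n$. The space
$$E_0=\bigoplus_jt^jW_j\subset Y$$
is $n$-dimensional and $D$-invariant. It corresponds to the Brunovsky form
\cite{Brun}, and Lemma~\ref{reduction} below recovers the fact that its
isometry class is $\Sh_0$.

Let $\Pi$ be the map from power series to $E_0$ that projects the coefficient
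of $t^j$ orthogonally onto $W_j$, for each $j$. It preserves the lowest term of
every $f\in E$, so it maps $E$ bijectively onto $E_0$. Write the inverse as
$$F=I+F_1+F_2+\cdots:\ E_0\to E,$$
where $F_l$ raises the degree of each monomial by $l$, and $\Pi F_l=0$ for
$l\ge1$. Below, $\equiv$ means equality modulo $E_0$. Note that
\begin{equation}\label{F1}
F_1(t^jw)\equiv t^{j+1}y\quad\mbox{whenever}\quad t^jw+t^{j+1}y+\cdots\in E.
\end{equation}

Two linear spaces of matrices are attached to $U$. The first is the Lie
algebra $\fk$ of the isometry group of $h$. The second, $\fz$, is spanned by
the $L$-projections, that is, the projections $\pi$ with
$h(x)=h(\pi x)+h(x-\pi x)$. They correspond to splittings of $U$ into a
Cartesian product. The $L$-projections of a Banach space commute and form a
Boolean algebra (Cunningham; see \cite[Theorem~I.1.10]{HWW}), which here is
finite. Hence $Z\in\fz$ if and only if $Z$ is diagonalizable over $\R$ and
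$h(x)=\sum_\lambda h(x_\lambda)$, where $x_\lambda$ are the components of $x$
in the eigenspaces of $Z$. Isometries permute the finitely many
$L$-projections, so $\fk$ commutes with $\fz$. Elements of $\fk$ are
semisimple with imaginary spectrum, so $\fk\cap\fz=0$.

Call a pair $(K,Z)\in\fk\times\fz$ {\it admissible} if $K$ and $Z$ preserve
every $W_j$. For such a pair put $\phi(t)=\int_0^te^{sZ}ds$, and let
$E^{K,Z}$ be the span of the functions
$$f_{j,w}(t)=e^{t(K+Z)}\phi(t)^jw,\qquad w\in W_j,\quad 0\le j<\mu.$$
This space has the same flag as $E$. It is $D$-invariant, since
$\phi'=I+Z\phi$ gives
\begin{equation}\label{model}
(D-K-(j+1)Z)f_{j,w}=jf_{j-1,w}.
\end{equation}
We call the corresponding system a {\it model}, and denote its operators $F_l$
by $F_l^{K,Z}$. In particular, $E^{0,0}=E_0$, and by \eqref{F1}
\begin{equation}\label{F1model}
F_1^{K,Z}(t^jw)\equiv t^{j+1}\bigl(K+(1+j/2)Z\bigr)w.
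\end{equation}
The {\it exponent} of system \eqref{syst} is its highest order of contact with a model:
$$k=\sup_{(K,Z)\ {\rm admissible}}\ \inf\{l\ge1:\ F_l\ne F_l^{K,Z}\}.$$

\begin{theorem}\label{main}
For every controllable autonomous system \eqref{syst}, one of the following
holds. Either $k=\infty$, the system is a model, and $\Sh\cD(T)=\Sh_0$ for all
$T>0$; or $1\le k\le\mu$ and
$$\rho(T)=cT^k+o(T^k)\quad\mbox{as }T\to0,\qquad c\ge0.$$
In the second case, $c>0$ under each of the following hypotheses.
\begin{itemize}
\item[\rm(a)] $U$ is a polytope.
\item[\rm(b)] $W_1\not\subset\Xi_U$, where $\Xi_U$ is a finite union of proper
subspaces of $\R^m$ that depends only on $U$ and is given by
Lemma~{\rm\ref{regular}}. This holds for every $U$ if $\rk[B,AB]=2m$, that is,
if all Brunovsky indices are at least two.
\item[\rm(c)] $m<n$, and outside the origin $h$ is $C^\infty$ with Hessian of
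rank $m-1$. For example, $U$ may be an ellipsoid.
\end{itemize}
\end{theorem}

Under (a), (b), or (c), therefore, $\cD(T)$ can be approximated by a linear
image of a fixed body with relative error of order $T^k$ and no better.
Moreover, $\rho(T)=o(T^\mu)$ then forces the shape to be constant, and this
happens only for the models. The next two corollaries show how the answer
depends on the number of inputs.

\begin{corollary}\label{single}
Let $m=1$, and put
$$\lambda=\frac{2\tr A}{n(n+1)},\qquad d_l=\tr A^l-\lambda^l(1^l+\dots+n^l).$$
The shape of $\cD(T)$ is constant if and only if the eigenvalues of $A$ are
$\lambda,2\lambda,\dots,n\lambda$. Otherwise $k$ is the least $l$ with
$d_l\ne0$, we have $2\le k\le n$, and
$$\rho(T)=c_{n,k}\,|d_k|\,T^k+o(T^k),$$
where $c_{n,k}>0$ depends only on $n$ and $k$.
\end{corollary}

\begin{corollary}\label{generic}
Let $2\le m<n$. For every $U$, every $B$ of rank $m$, and almost every $A$, we
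have $\rho(T)=cT+o(T)$ with $c>0$.
\end{corollary}

We derive Theorem~\ref{main} from three lemmas, which are proved in
Section~\ref{proofs}. The first one compares the system with a model.

\begin{lemma}\label{reduction}
Fix an admissible pair $(K,Z)$. If $E=E^{K,Z}$, then $\Sh\cD(T)$ is the class
of $E_0$ for all $T>0$. Otherwise let $l$ be the first index with
$\Delta=F_l-F_l^{K,Z}\ne0$. Then $l\le\mu$,
\begin{equation}\label{commute}
(D\Delta-\Delta D)E_0\subset E_0,
\end{equation}
and $\Sh\cD(T)$ is the class of a norm $\|J_Tp\|$ on $E_0$, where
$J_T=I+T^l\Delta+o(T^l)$.
\end{lemma}

The second lemma concerns $U$ alone. Derivatives of $h$ are understood as
distributions on $\R^m$, and $\partial_w$ is the derivative along $w$. For an
$m\times m$ matrix $N$ put $X_Nf=\la\nabla f(x),Nx\ra$. Let $\cH$ be the
module over $\cR=\R[\partial_1,\dots,\partial_m]$ generated by all the
functions $X_Nh$. It is finitely generated and contains $h=X_Ih$. Call
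$w\in\R^m$ {\it regular} if
\begin{itemize}
\item[(R1)] $\partial_w$ is injective on $\cH$;
\item[(R2)] whenever $\partial_wX_Nh=\partial_ah$ for some $a\in\R^m$, we have $N\in\fk+\fz$.
\end{itemize}

\begin{lemma}\label{regular}
All vectors outside some finite union $\Xi_U$ of proper subspaces are regular.
If $h$ is as in {\rm(c)}, all nonzero vectors are regular.
\end{lemma}

The third lemma says that a deformation of $E_0$ preserving the norm to first
order comes from rotations of $U$ and changes of time in its Cartesian factors.
It is an infinitesimal, finite-dimensional analogue of the description of
isometries of vector-valued $L^p$ spaces \cite{Cambern,Sourour}.

\begin{lemma}\label{rigidity}
Suppose that $W_1$ contains a regular vector or that $U$ is a polytope. Let
$M:E_0\to\R^m[t]$ be linear, with $\nu(p;Mp)=0$ for all $p\in E_0$. Then there
are polynomials $K(t)$ and $Z(t)$ with coefficients in $\fk$ and $\fz$,
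respectively, such that $Z(0)=0$ and
$$Mp=K(t)p+(Z(t)p)'.$$
\end{lemma}

{\it Proof of Theorem~{\rm\ref{main}}.}
By Lemma~\ref{reduction}, the supremum defining $k$ is taken over a subset of
$\{1,\dots,\mu,\infty\}$, so it is attained. Fix a pair attaining it; if
$k=1$, take the pair $(0,0)$. Lemmas~\ref{reduction} and~\ref{variation} give
the stated alternative, with $c=\kappa(\Delta)$.

Suppose that $k<\infty$, one of (a)--(c) holds, and $c=0$. By
Lemmas~\ref{variation} and~\ref{regular}, Lemma~\ref{rigidity} applies to
$M=\Delta+L$ for some $L\in{\rm End}\,E_0$. In its conclusion keep the terms
that raise the degree by $k$. Since $E_0$ is spanned by monomials, we obtain
$\bar K\in\fk$ and $\bar Z\in\fz$ with
\begin{equation}\label{trivial}
\Delta(t^jw)\equiv t^{j+k}\bigl(\bar K+(j+k+1)\bar Z\bigr)w,\qquad w\in W_j.
\end{equation}
Substituting this into \eqref{commute} and using $DE_0\subset E_0$, we get
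$$V_jW_j\subset W_{j+k-1},\qquad V_j=k\bar K+(k+1)(j+k)\bar Z.$$
The matrices $\bar K$ and $\bar Z$ commute and are semisimple, with imaginary
and real spectrum respectively. So each of them is a polynomial in $V_j$
without constant term, and maps $W_j$ into $W_{j+k-1}$.

If $k\ge2$, both matrices are nilpotent, hence zero. Then
$\Delta E_0\subset E_0$, and $\Pi\Delta=0$ gives $\Delta=0$, a contradiction.
If $k=1$, the pair $(\bar K,2\bar Z)$ is admissible. Here $\Delta=F_1$, so
\eqref{trivial} and \eqref{F1model} give $F_1=F_1^{\bar K,2\bar Z}$. This
means $k\ge2$, again a contradiction. \endproof

\section{Proofs of the lemmas}\label{proofs}

\subsection{Proof of Lemma~\ref{reduction}}
Put $F_0=I$ and $F(T)=\sum_iT^iF_i$. This operator sends $t^jw$ to
$T^{-j}f(Tt)$, where $f=F(t^jw)$ is an entire function. So the series
converges, and for $T>0$ it maps $E_0$ bijectively onto
$\{f(T\,\cdot):f\in E\}$. Define $F^{K,Z}(T)$ in the same way.

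For each eigenvalue $\lambda$ of $Z$, let $\psi_\lambda$ be the increasing
diffeomorphism of $[0,1]$ whose derivative is proportional to $e^{\lambda Tt}$. Put
$$(\Gamma_Tf)(t)=e^{TtK}\sum_\lambda\psi_\lambda'(t)f_\lambda(\psi_\lambda(t)).$$
Since $e^{TtK}$ preserves $h$ and $h(x)=\sum h(x_\lambda)$, this is an
isometry of $Y$ onto itself. As $T\to0$ we have $\Gamma_Tf\to f$, and hence
$\Gamma_T^{-1}f\to f$, for every $f\in Y$. Each $W_j$ is spanned by
eigenvectors $w$ of $Z$, and for these $\Gamma_T(t^jw)$ is a nonzero multiple
of $f_{j,w}(Tt)$. Thus $\Gamma_TE_0=F^{K,Z}(T)E_0$, which proves the first assertion.

Define $S_T\in\GL(E_0)$ by $F^{K,Z}(T)S_T=\Gamma_T|_{E_0}$. Then $S_T\to I$,
and the required map is
$$J_T=\Gamma_T^{-1}F(T)S_T
=I+\Gamma_T^{-1}\bigl(F(T)-F^{K,Z}(T)\bigr)S_T=I+T^l\Delta+o(T^l).$$

Finally, $DE\subset E$ means $DF=F\Pi DF$. The terms of degree $l-1$ give
$$DF_l=\sum_{i=0}^lF_{l-i}\Pi DF_i.$$
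Subtracting the same identity for the model, we obtain
$D\Delta=\Delta D+\Pi D\Delta$, which implies \eqref{commute}. If $l>\mu$,
then $\Pi D\Delta=0$, and so $D^\mu\Delta=\Delta D^\mu=0$ on $E_0$. But
$D^\mu$ is injective on $t^\mu\R^m[t]$, so $\Delta=0$. Hence $l\le\mu$.
\endproof

\subsection{Proof of Lemma~\ref{regular}}
Let $\cR_d\subset\cR$ be the space of forms of degree $d$. A distribution
$QX_Nh$ with $Q\in\cR_d$ is positively homogeneous of degree $1-d$ and has
parity $(-1)^d$. No nonzero polynomial has this combination of degree and
parity. Separating homogeneous components, we conclude that {\it $\cH$
contains no nonzero polynomial}.

Let $\Sigma$ be the support of the Fourier transform $\hat h$ in
$\R^m\setminus0$. If $Q\in\cR_d$ and $Qh=0$, then the form $Q(\eta)$ vanishes
on $\Sigma$. We need a partial converse:
\begin{equation}\label{synthesis}
\Sigma\subset y_1^\perp\cup\dots\cup y_r^\perp\quad\Longrightarrow\quad
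\partial_{y_1}\cdots\partial_{y_r}h=0.
\end{equation}
To prove it, take $\varphi$ with $\hat\varphi\in C_c^\infty(\R^m\setminus0)$.
Since $h$ is Lipschitz and $\int\varphi=0$, the function $u=h*\varphi$ and all
its derivatives are bounded. A compactly supported distribution is annihilated
by every smooth function that vanishes to a sufficiently high order on its
support \cite[Theorem~2.3.3]{Hor}. Applied to $\hat u$, this gives
$(\partial_{y_1}\cdots\partial_{y_r})^lu=0$ for some $l$. A bounded smooth
function killed by $\partial_y^l$ is killed by $\partial_y$, since it is a
bounded polynomial on each line parallel to $y$. Using this $r$ times, we get
$\partial_{y_1}\cdots\partial_{y_r}u=0$. As $\varphi$ is arbitrary, the Fourier
transform of $\partial_{y_1}\cdots\partial_{y_r}h$ is supported at the origin.
So this element of $\cH$ is a polynomial, and \eqref{synthesis} follows.

{\it Step 1: the exceptional set.}
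Let $\fm$ be the maximal ideal $(\partial_1,\dots,\partial_m)$, and put
$$\cH'=\{f\in\cH:\ \fm^df\subset\cR h\ \mbox{ for some }d\}.$$
A finitely generated module over a Noetherian ring has finitely many
associated primes, and every zero divisor on it lies in one of them
\cite[Theorem~3.1]{Eis}. The ideal $\fm$ kills no nonzero element of $\cH$,
because such an element would be constant. It kills no nonzero element of
$\cH/\cH'$, by the definition of $\cH'$. So the associated primes of both
modules differ from $\fm$, and each meets $\cR_1\cong\R^m$ in a proper
subspace. Let $\Xi_U$ be the union of these subspaces, and fix
$w\notin\Xi_U$. Then $\partial_w$ is injective on $\cH$ and on $\cH/\cH'$. In
particular, (R1) holds.

{\it Step 2: an equation for $h$.}
Let $g=X_Nh$ and $\partial_wg=\partial_ah$. By Step 1, $g\in\cH'$. By
homogeneity, $\cR_dg\subset\cR_dh$ for some even $d$. Choose a linear operator
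$\Theta$ on $\cR_d$ such that $Qg=(\Theta Q)h$. Then
\begin{equation}\label{theta}
\partial_aQh=\partial_w(\Theta Q)h,\qquad Q\in\cR_d.
\end{equation}
Write \eqref{theta} in a basis of $\cR_d$ and multiply by the adjugate matrix.
We find that $\det(\partial_aI-\partial_w\Theta)h$ is killed by $\cR_d$. It is
therefore a polynomial, hence zero. Thus
$\det(\la\eta,a\ra I-\la\eta,w\ra\Theta)=0$ for $\eta\in\Sigma$.

Let $c_1,\dots,c_r$, $r\ge1$, be distinct real numbers that include all real
eigenvalues of $\Theta$. Then $\Sigma\subset\bigcup_i(a-c_iw)^\perp$, and
\eqref{synthesis} gives $\prod_i(\partial_a-c_i\partial_w)h=0$. Take
$Q(\eta)=|\eta|^d$ and $P=\Theta Q$. Applying $Q^r$ and using \eqref{theta},
we obtain $\partial_w^r\prod_i(P-c_iQ)h=0$. By (R1), the factor $\partial_w^r$
can be dropped. So on $\R^m\setminus0$, with the smooth function
$\theta(\eta)=P(\eta)/|\eta|^d$,
$$\hat g=\theta\hat h,\qquad \prod_i(\theta-c_i)\,\hat h=0.$$
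Near any $\eta\ne0$, all factors $\theta-c_i$ except at most one are
invertible. Hence $\hat g=c_i\hat h$ near $\eta$ for some $i$. The Fourier
transform turns $X_N$ into a differential operator, which acts locally.
Consequently the Fourier transform of $\prod_i(X_N-c_i)h$ is supported at the
origin. This distribution is then a polynomial, even and homogeneous of degree one, so
$$\prod_i(X_N-c_i)h=0.$$

{\it Step 3: splitting of $h$.}
It follows that $h=\sum h_i$ with $X_Nh_i=c_ih_i$, that is,
$h_i\circ e^{sN}=e^{c_is}h_i$. By Vandermonde's formula, each $h_i$ is a linear
combination of the functions $h\circ e^{sN}$, $s=0,\dots,r-1$. So $h_i$ is
Lipschitz, positively homogeneous of degree one, and invariant under $e^{s(N-c_i)}$.

Let $\R^m=\bigoplus_\lambda\R^m_\lambda$ be the $N$-invariant decomposition
according to the real parts $\lambda$ of the eigenvalues, with
$\R^m_\lambda=0$ for all other $\lambda$. If $y\in\R^m_\lambda$ and
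$\lambda\ne c_i$, then
$$|h_i(x+y)-h_i(x)|\le{\rm const}\cdot\inf_{s\in\R}|e^{s(N-c_i)}y|=0.$$
Thus $h(x)=\sum_ih_i(x_{c_i})$, and so $h(x)=\sum_\lambda h(x_\lambda)$. The
matrix $Z$ given by $Zx=\sum\lambda x_\lambda$ therefore belongs to $\fz$. Moreover,
$$h(e^{s(N-Z)}x)=\sum_ih_i(e^{s(N-c_i)}x_{c_i})=h(x),$$
so $N-Z\in\fk$. This proves (R2).

{\it Step 4: the smooth case.}
Let $h$ be as in (c), and let $w\ne0$. Elements of $\cH$ are smooth outside the
origin. If a homogeneous element is invariant under translations along $w$,
then it is smooth everywhere, hence a polynomial, hence zero. This gives (R1).

Let $g=X_Nh$ and $\partial_wg=\partial_ah$. Integrate along the line $y+sw$,
where $y\notin\R w$. Since $g$ is even and $\partial_ah$ is odd,
$$g(\sigma w+y)-g(\sigma w-y)
=\int_0^\sigma\bigl(\partial_ah(sw+y)-\partial_ah(sw-y)\bigr)ds.$$
The left side is bounded as $\sigma\to\infty$, because $\nabla g$ is bounded.
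The integrand is $2s^{-1}\partial_a\partial_yh(w)+O(s^{-2})$. So $a$ lies in the
kernel $\R w$ of the Hessian at $w$, say $a=bw$. Now (R1) gives $g=bh$, that
is, $N-bI\in\fk$. Since $I\in\fz$, (R2) holds. \endproof

\subsection{Proof of Lemma~\ref{rigidity}}
Let $h'(x;y)$ denote the right derivative of $h$ at $x$ along $y$. By dominated
convergence, the hypothesis reads
\begin{equation}\label{null}
\int_0^1h'\bigl(p(t);(Mp)(t)\bigr)\,dt=0,\qquad p\in E_0.
\end{equation}
The space $E_0$ contains the constants $x\in\R^m$. Define a matrix polynomial
$N(t)$ by $N(0)=0$ and $(Mx)(t)=N'(t)x$. Put
$$Rq=Mq-N'q\quad(q\in E_0),\qquad G_t=X_{N(t)}h\in\cH.$$

{\it Case 1: $W_1$ contains a regular vector $w$.}
Substitute $p=x+sq$ in \eqref{null}, with $q\in E_0$ and $s\in\R$ fixed. Here
$Mp=N'p+sRq$. Since $h$ is differentiable almost everywhere, Fubini's theorem gives
$$\int_0^1\bigl(\dot G_t+s\,\partial_{Rq(t)}h\bigr)(x+sq(t))\,dt=0$$
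for almost all $x$, where the dot denotes $d/dt$. As a distribution in $x$, the
left side is smooth in $s$. At $s=0$ we get $G_1=G_0=0$. The derivative of
order $j+1$ at $s=0$ is
$$\int_0^1\bigl(\partial_{q(t)}^{j+1}\dot G_t
+(j+1)\partial_{q(t)}^j\partial_{Rq(t)}h\bigr)dt=0.$$
Integration by parts in $t$ yields
\begin{equation}\label{moments}
\int_0^1\partial_{q(t)}^j\bigl(\partial_{Rq(t)}h-\partial_{q'(t)}G_t\bigr)dt=0,
\qquad j\ge0,\quad q\in E_0.
\end{equation}

First take $q=tw$. By (R1) we may cancel $\partial_w^j$. Then all moments of the
$\cH$-valued polynomial $\partial_{Rq(t)}h-\partial_wG_t$ vanish, so this
polynomial is zero. By (R2),
$$N(t)=K_1(t)+Z(t),\qquad K_1(t)\in\fk,\quad Z(t)\in\fz.$$
The sum $\fk+\fz$ is direct, so $K_1$ and $Z$ are polynomials vanishing at $0$.
For an $L$-projection $\pi$ we have $X_\pi h=h\circ\pi$ and
$\partial_y(h\circ\pi)=\partial_{\pi y}h$. Also $X_{K_1(t)}h=0$. Therefore
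$\partial_yG_t=\partial_{Z(t)y}h$ for every $y$.

Now let $q$ be arbitrary, and put $r_q=Rq-Zq'$. By \eqref{moments}, the operator
$\int_0^1\partial_{q(t)}^j\partial_{r_q(t)}\,dt\in\cR_{j+1}$ kills $h$. Hence
$$\int_0^1\la\eta,q(t)\ra^j\la\eta,r_q(t)\ra\,dt=0,\qquad j\ge0,\quad\eta\in\Sigma.$$
Fix $\eta\in\Sigma\setminus w^\perp$. For $q$ close to $tw$, the function
$\la\eta,q\ra$ is strictly monotone on $[0,1]$. Its powers span a dense
subspace of $C[0,1]$, so $\la\eta,r_q\ra=0$. By linearity this holds for all
$q\in E_0$. Thus $\Sigma\subset w^\perp\cup y^\perp$ for every value
$y=r_q(t)$. By \eqref{synthesis}, $\partial_w\partial_yh=0$, and by (R1),
$\partial_yh=0$. Since $h$ is a norm, $y=0$. We have proved that
$$Mq=N'q+Zq'=K_1'q+(Zq)'.$$

{\it Case 2: $U$ is a polytope.}
Let $[v-e,v+e]$ be an edge of $U$, and let $x$ lie in the relative interior of
its normal cone. Then $\la e,x\ra=0$, and $h(y)=\la v,y\ra+|\la e,y\ra|$ for
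$y$ near $x$. Put $\ell(p)=\int_0^1\la v,Mp\ra\,dt$. If the polynomial
$\la e,q\ra$ is nonzero, then \eqref{null} for $p=x+sq$ and small $s\ne0$ becomes
$$\ell(x)+s\ell(q)+\sgn s\int_0^1\sgn\la e,q\ra\,\la e,Mx\ra\,dt
+|s|\int_0^1\sgn\la e,q\ra\,\la e,Mq\ra\,dt=0.$$
The functions $1,s,\sgn s,|s|$ are independent, so all four coefficients
vanish. Such $q$ span $E_0$, whence $\ell=0$. If instead $\la e,q\ra=0$, then
\eqref{null} gives $\int_0^1|\la e,M(x+sq)\ra|\,dt=0$ for small $s$, so
$\la e,Mq\ra=0$.

Thus $M_e\la e,q\ra=\la e,Mq\ra$ defines a linear map on $\la e,E_0\ra$, which
is the space of all scalar polynomials of degree at most $d$, for some $d\ge0$.
This map satisfies \eqref{null} for the norm $|\cdot|$ on $\R$. We claim that
$M_ef=(z_ef)'$ for a polynomial $z_e$ with $z_e(0)=0$. For $d=0$ this is clear.
For $d\ge1$ it follows from Case 1, because in dimension one $\fk=0$ and every
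nonzero vector is regular.

Applying the claim to constant $q$, we get $N(t)^*e=z_e(t)e$. The edge vectors
span $\R^m$, so $Mq=(Nq)'$ and $N(t)$ is diagonalizable over $\R$. If $a$ and
$b$ lie in different eigenspaces of $N(t)$, then $\la e,a\ra\la e,b\ra=0$ for
every edge. The gradient of $h$ is piecewise constant and jumps by $\pm2e$
across the normal cone of each edge, which lies in $e^\perp$. So
$\partial_a\partial_bh$ is a sum of measures on these cones with coefficients
$\la e,a\ra\la e,b\ra$, and it vanishes. Hence $h(x)=\sum h(x_\lambda)$ for the
eigenspace decomposition of $N(t)$, that is, $N(t)\in\fz$. \endproof

\section{Corollaries and examples}

\subsection{Equal Brunovsky indices}
Let $n=m\mu$, so that $W_j=\R^m$ for $j<\mu$. A function $f\in E$ is determined
by $f(0),\dots,f^{(\mu-1)}(0)$, and these values are arbitrary. Since
$DE\subset E$, it follows that $E=\ker\chi(D)$ for a matrix polynomial
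$\chi(s)=s^\mu+C_1s^{\mu-1}+\dots+C_\mu$. Every such polynomial occurs. By
\eqref{model}, the models correspond to
$$\chi^{K,Z}(s)=\prod_{j=1}^\mu(s-K-jZ).$$
The identity $\chi(D)F=0$ gives
$D^\mu F_l=-\sum_{i=1}^{\min(l,\mu)}C_iD^{\mu-i}F_{l-i}$ for $l\ge1$. This
determines the $F_l$ recursively, since they take values in $t^\mu\R^m[t]$. So
if $\chi-\chi^{K,Z}$ has leading term $\Lambda s^{\mu-l}$, the first
discrepancy $\Delta$ occurs at the index $l$, and
\begin{equation}\label{Delta}
D^\mu\Delta=-\Lambda D^{\mu-l}.
\end{equation}
Therefore
\begin{equation}\label{degree}
k=\mu-\min_{K\in\fk,\ Z\in\fz}\deg(\chi-\chi^{K,Z}).
\end{equation}
For example, $\chi=(s^\mu+s^{\mu-l})I$ with $2\le l\le\mu$ has $k=l$, because
matching the coefficient of $s^{\mu-1}$ forces $K=Z=0$. By
Theorem~\ref{main}(b), each of the orders $T^2,\dots,T^\mu$ occurs for every $U$.

\subsection{Proof of Corollary~\ref{single} and of formula \eqref{oscillator}}
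For $m=1$ the set $U$ is a segment, $\mu=n$, $\fk=0$, $\fz=\R$, and
$\chi(s)=\det(s-A)$. The coefficients of $s^{n-1}$ in $\chi$ and $\chi^{0,Z}$
agree exactly when $Z=\lambda$. By \eqref{degree} and Newton's identities, $k$
is the least $l$ with $d_l\ne0$, and $\Lambda=-d_k/k$. Let
${\mathcal I}p=\int_0^tp$. Then \eqref{Delta} gives
$\Delta\equiv(d_k/k){\mathcal I}^k$. We may take $U=[-1,1]$. For $p\ne0$ the
derivative $\nu(p;y)=\int_0^1y\sgn p\,dt$ is linear in $y$, so $\omega$ and
$\kappa$ are seminorms. The corollary follows from Theorem~\ref{main}(a), with
$$c_{n,k}=\kappa({\mathcal I}^k)/k.$$

For the oscillator, $n=2$ and $|\Lambda|=|b-\frac29a^2|$. In the variable
$\tau=2t-1$, the map $4{\mathcal I}^2$ sends $1$ to $\tau^2/2$ and $\tau$ to
$\tau^3/6$, modulo $E_0$. By convexity of $\omega$ and the symmetry
$\tau\mapsto-\tau$, it suffices to add to this map a diagonal operator $L$.
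Scalar operators do not affect $\omega$, so we may take
$$M1=\tau^2/2-1/6,\qquad M\tau=\tau^3/6+(\gamma/4-1/12)\tau,\qquad\gamma\in\R.$$
The quotient $\nu(p;Mp)/\|p\|$ is zero if $p$ does not change sign. For
$p=\tau-s$, $|s|\le1$, it equals
$$\frac{(1-s^2)(\gamma-s^2)}{4(1+s^2)}.$$
For $\gamma=0$ its maximum is $0$, attained at $s=0$ and $s=1$, and its minimum
is $-(3-2\sqrt2)/4$, attained at some $s_*\in(0,1)$. Comparing $s_*$ with $s=0$
when $\gamma>0$, and with $s=1$ when $\gamma<0$, shows that any other $\gamma$
gives a larger oscillation. So $\kappa({\mathcal I}^2)=(3-2\sqrt2)/16$.
\endproof

\subsection{Proof of Corollary~\ref{generic}}
Fix a nonzero $\xi\in\ker B^*$. The linear map $A\mapsto B^*A^*\xi$ is onto
$\R^m$, and its value lies in $W_1$. So for almost every $A$ the system is
controllable and satisfies (b). It remains to show that $k=1$ almost everywhere.

Replace $A$ by $A+BC$. By variation of constants, the functions $f$ and
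$\tilde f$ that correspond to the same covector satisfy
$$\tilde f(t)=f(t)+\int_0^tB^*e^{(t-s)A^*}C^*\tilde f(s)\,ds.$$
So the flag is unchanged, and by \eqref{F1}
$$\tilde F_1(t^jw)\equiv F_1(t^jw)+\frac{t^{j+1}}{j+1}\Lambda w,\qquad\Lambda=(CB)^*.$$
Here $\Lambda$ ranges over all $m\times m$ matrices. By \eqref{F1model}, the
operators $F_1^{K,Z}$ form a linear space. Hence the matrices $C$ that give
$k\ge2$ form an affine subspace, possibly empty.

If this subspace contained all $C$, every $\Lambda$ would agree on $W_{\mu-1}$
with $\mu(K+\frac{\mu+1}2Z)$ for some admissible pair. It would thus restrict
to a semisimple endomorphism of $W_{\mu-1}$. This fails when $\Lambda^2=0$ and
$\Lambda W_{\mu-1}\ne0$, and such a $\Lambda$ exists because $m\ge2$. The set
of $A$ with $(A,B)$ controllable and $k\ge2$ is semialgebraic, and we have
shown that it meets each class $\{A+BC\}$ in a null set. By Fubini's theorem it
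is null. \endproof

\subsection{A fractional rate}
When none of (a)--(c) holds, Theorem~\ref{main} does not assert that $c>0$, and
indeed this may fail. Let $m=n=2$, $B=I$, let $e^{tA}$ be the rotation by the
angle $t$, and let $h(x)=(|x_1|^\alpha+|x_2|^\alpha)^{1/\alpha}$ with
$1<\alpha<2$. We claim that $\rho(T)/T^\alpha$ stays between two positive
constants as $T\to0$.

The shape of $\cD(T)$ is represented by
$H_T(x)=\int_{-1/2}^{1/2}h(e^{TtA^*}x)\,dt$. On the unit circle $h$ is of class
$C^{1,\alpha-1}$, and the interval of integration is symmetric. So
$H_T-h=O(T^\alpha)$, which gives the upper bound. The pointwise limit of
$T^{-\alpha}(H_T-h)$ on the circle is zero off the axes, and equals
$\alpha^{-1}\int_{-1/2}^{1/2}|t|^\alpha dt>0$ on them. Suppose that
$\rho(T)=o(T^\alpha)$ along a sequence. By Lemma~\ref{slice},
$H_T(x)=h(x-T^\alpha Lx)+o(T^\alpha)$ along a subsequence. The pointwise limit
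would then be the continuous function $-\la\nabla h(x),Lx\ra$, a contradiction.

\section{Non-autonomous case}
For one input, the cancellation of the first-order term does not require time
invariance. Let $A(t)$ and $b(t)$ be $C^\infty$ for $t\ge0$, and consider
\begin{equation}\label{nonaut}
\dot x=A(t)x+b(t)u,\qquad |u|\le1.
\end{equation}

\begin{theorem}
Suppose that the vectors $(D-A(t))^jb(t)$, $0\le j<n$, are linearly independent
at $t=0$. Then the shapes of the reachable sets of \eqref{nonaut} tend, as
$T\to0$, to the shape of the reachable set of $y^{(n)}=u$, and
$\rho(T)=cT^2+o(T^2)$ with $c\ge0$.
\end{theorem}

By Corollary~\ref{single}, the exponent $2$ cannot be raised when $n\ge2$. The
proof uses a change of time, as in the classical normalization of linear
differential equations.

\begin{proof}
Let $\Phi(t)$ be the fundamental matrix with $\Phi(0)=I$, and let $E$ consist of
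the functions $\la\xi,\Phi(t)^{-1}b(t)\ra$. The shape of $\cD(T)$ is the class
of the norm $\int_0^T|f|\,dt$ on $E$. By the rank condition, $E$ has a basis
$f_j=t^j+O(t^n)$, $0\le j<n$. Write $f_{n-1}=t^{n-1}+at^n+O(t^{n+1})$.

Substitute $t=s+\beta s^2$, and replace each $f$ by
$(1+2\beta s)f(s+\beta s^2)$. For small $T$ this preserves the norm, with the
upper limit of integration changed to $S=T+O(T^2)$. The new space has a basis
of the same form, in which $a$ is replaced by $a+(n+1)\beta$. Choose $\beta$ so
that this number is zero. Then the new basis satisfies
$$S^{-j}f_j(Ss)=s^j+S^2\Delta(s^j)+O(S^3),\qquad 0\le s\le1,$$
for a fixed linear map $\Delta$. Lemma~\ref{variation} with $\eps=S^2$ completes
the proof.
\end{proof}

\end{document}
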